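\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newcommand{\Disagree}{\mathsf{Disagree}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Multilayer Correlation Clustering without Region Growing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof that Multilayer Correlation Clustering on $n$ elements and $L$ layers has a deterministic $O(L\log n)$-approximation algorithm for every $\ell_p$-norm, a theorem of Miyauchi, Adriaens, Bonchi, and Tatti. Their proof relies on region growing, and ours replaces it by the pigeonhole principle. We order the pivots by repeatedly deleting the one with the lightest Voronoi cell, and then use a single radius for all of them. The resulting ratio is $3H_nL^{1-1/p}$, where $H_n$ is the $n$-th harmonic number, and the rounding takes $O(Ln^2+n^3)$ time. Both bounds are at least as good as the original ones.
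\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

\emph{Correlation Clustering} \citep{Bansal+04} asks for a partition of $n$ elements that follows weighted pairwise advice. A `$+$' label recommends keeping two elements together, and a `$-$' label recommends separating them. Minimizing the total weight of violated labels is the problem \textsc{MinDisagree}, for which \citet{Charikar+05} and \citet{Demaine+06} obtained $O(\log n)$-approximations.

\citet{Miyauchi+26} introduced \emph{Multilayer Correlation Clustering}, where one partition must serve $L$ such inputs and is judged by the $\ell_p$-norm of its $L$ costs. Their main result (their Theorem~1) is a deterministic $O(L\log n)$-approximation algorithm that solves a convex relaxation and rounds it in $O(Ln^3)$ time. The rounding extends \emph{region growing} \citep{Garg+96}. Every ball receives a volume on every layer, consisting of an artificial seed, the pairs inside the ball, and fractions of the pairs leaving it. A differential inequality produces a radius at which all cuts are small relative to the volumes, and a charging argument then sums the volumes over the iterations.

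\subsection{Our Contribution}

We prove the same guarantee with a rounding that needs none of these steps. It rests on one observation. Suppose that each element joins the first pivot within distance $r$ of it. Then the $k$-th pivot can be the first to split a pair only if it is the nearest to that pair among the first $k$ pivots. Among any $k$ pivots, some pivot is the nearest for at most a $1/k$ share of the fractional cost. We put that pivot in position $k$ and continue with the other $k-1$. The shares add up to $H_n=1+\frac12+\dots+\frac1n\le 1+\ln n$.

The complete proof consists of Lemma~\ref{lem:key} and Theorem~\ref{thm:main}. It covers all nonnegative weights and all $p\in[1,\infty]$, and it invokes no earlier rounding or decomposition result. Zero distances, ties, and layers of zero cost require no separate cases.

Our algorithm differs from the one named in the theorem of \citet{Miyauchi+26}. For readers interested in that particular algorithm, Appendix~\ref{appdx:original} also derives its guarantee, by a condensed, calculus-free version of their argument. The main proof does not use it.

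\section{RELATED WORK}\label{sec:related}

We describe here the origin of each ingredient.

\smallskip\noindent
\textbf{Low-diameter partitions.}
The closest work is the randomized partition of \citet{Calinescu+05}, which uses a random order of pivots and one random radius. We take from it the assignment rule and the observation about the nearest pivot. Its usual analysis computes the probability that a pivot precedes all closer ones; see also \citet{Fakcharoenphol+04}. \citet{Mendel+09} use the backward form of this computation, in which the $k$-th pivot is the nearest of the first $k$ with probability at most $1/k$. Exponential shifts \citep{Miller+13} give another short randomized argument.

These arguments bound the cut in expectation. To obtain a deterministic algorithm from them, one must add a derandomization, for instance by computing conditional separation probabilities for partially fixed orders. Our contribution is the explicit ordering rule, which removes both the random permutation and the need to derandomize it. We are not aware of an earlier use of this rule. Deleting centers one at a time is reminiscent of the reverse greedy algorithm for $k$-median \citep{Chrobak+06}, which uses a different criterion.

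\smallskip\noindent
\textbf{Aggregating layers.}
Adding up scenarios at the loss of a factor equal to their number is the standard midpoint method of robust optimization \citep{Aissi+09}. Summed layers also appear as an experimental baseline in \citet{Miyauchi+26}. Combining the midpoint method with the known algorithms for \textsc{MinDisagree} already gives the ratio $O(L^{1-1/p}\log n)$, so we claim no novelty for that ratio. Such a reduction, however, leaves all of region growing inside the cited algorithms. Our treatment of `$-$' labels is the usual one \citep{Charikar+05,Demaine+06}.

\section{PROBLEM FORMULATION}\label{sec:problem}

Let $V$ be a set of $n\ge 2$ elements and $E$ the set of its two-element subsets. Each layer $\ell\in[L]$ has weights $w^+_\ell,w^-_\ell\colon E\to\mathbb{R}_{\ge0}$. A \emph{clustering} $\mathcal{C}$ is a partition of $V$, and it \emph{separates} a pair whose elements lie in different clusters. Define
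\[
\Disagree_\ell(\mathcal{C})=\sum_{e\text{ separated by }\mathcal{C}}w^+_\ell(e)+\sum_{e\text{ not separated by }\mathcal{C}}w^-_\ell(e),
\]
and write $\mathbf{Disagree}(\mathcal{C})=(\Disagree_\ell(\mathcal{C}))_{\ell\in[L]}$.

\begin{problem}[Multilayer Correlation Clustering]\label{prob:main}
For a fixed $p\in[1,\infty]$, find a clustering $\mathcal{C}$ minimizing $\|\mathbf{Disagree}(\mathcal{C})\|_p$.
\end{problem}

We denote the optimal value by $\OPT$ and read $1/p$ as $0$ when $p=\infty$.

\section{ALGORITHM FOR PROBLEM~\ref{prob:main}}\label{sec:algorithm}

This section presents the rounding and its analysis.

\subsection{The Proposed Algorithm}

We use the relaxation of \citet{Miyauchi+26}. Its feasible solutions are the pseudometrics $x\colon V\times V\to[0,1]$, that is, $x_{uu}=0$, $x_{uv}=x_{vu}$, and $x_{uv}\le x_{ui}+x_{iv}$ for all $u,v,i\in V$. For $e=\{u,v\}$ we write $x_e=x_{uv}$. The objective is $\|\mathbf{cost}(x)\|_p$, where $\mathbf{cost}(x)$ has the entries
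\[
\cost_\ell(x)=\sum_{e\in E}\bigl(w^+_\ell(e)\,x_e+w^-_\ell(e)\,(1-x_e)\bigr)\qquad(\ell\in[L]).
\]
The indicator of the pairs separated by a clustering $\mathcal{C}$ is feasible and has cost vector $\mathbf{Disagree}(\mathcal{C})$. Hence the optimal value of the relaxation is at most $\OPT$. The relaxation is a convex program, and an LP for $p=\infty$. Let $T$ be the time needed to solve it. We follow their convention that it is solved exactly in polynomial time. Our rounding accepts any feasible $x$, so an approximate solution loses only its own approximation factor.

Given $x$, put $w=\sum_{\ell\in[L]}w^+_\ell$. The \emph{mass} of a pair $e$ is $w(e)x_e$, and $F=\sum_{e\in E}w(e)x_e$ is the total mass. Let $\cut(\mathcal{C})$ be the total $w$-weight of the pairs separated by $\mathcal{C}$. The distance from an element $i$ to a pair $\{u,v\}$ is $\min\{x_{iu},x_{iv}\}$.

Algorithm~\ref{alg:main} lists all elements as \emph{pivots} $i_1,\dots,i_n$, from last to first. For $r\ge0$, the pivot of $v\in V$ is the first $i_k$ with $x_{i_kv}\le r$. It exists because $x_{vv}=0$. The clustering $\mathcal{C}_r$ groups the elements that have the same pivot. A pivot need not belong to the cluster it defines.

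\begin{algorithm2e}[ht]
\caption{Rounding by lightest cells}\label{alg:main}
Compute an optimal solution $x$ of the relaxation, and set $S\leftarrow V$\;
\For{$k=n,n-1,\dots,1$}{
Assign each pair in $E$ to one nearest element of $S$, breaking ties arbitrarily\;
Let $i_k\in S$ receive the least total mass, and let $E_k$ be the set of pairs assigned to it\;
$S\leftarrow S\setminus\{i_k\}$\;
}
\Return{a clustering $\mathcal{B}$ of minimum cut among $\mathcal{C}_r$, $r\in[0,1/3)$}\;
\end{algorithm2e}

\subsection{Analysis of Algorithm~\ref{alg:main}}

The only substantial step is the following bound.

\begin{lemma}\label{lem:key}
The output satisfies $\cut(\mathcal{B})\le 3H_nF$.
\end{lemma}

\begin{proof}
When $i_k$ is chosen, the mass $F$ is divided among the $k$ elements of $S=\{i_1,\dots,i_k\}$. Hence $E_k$ has mass at most $F/k$.

Suppose that $\mathcal{C}_r$ separates $e=\{u,v\}$. Let $i_k$ be the earlier of the pivots of $u$ and $v$, say that of $u$. Then
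\[
x_{i_ku}\le r<x_{i_kv},
\]
and none of $i_1,\dots,i_{k-1}$ is within distance $r$ of $u$ or $v$. So $i_k$ is the unique nearest element to $e$ in $\{i_1,\dots,i_k\}$, and therefore $e\in E_k$.

Thus $e$ is separated only if, for some $k$ with $e\in E_k$, the radius lies between $x_{i_ku}$ and $x_{i_kv}$. By the triangle inequality, this interval has length at most $x_e$. The sets $E_k$ do not depend on $r$, so for $r$ uniform in $[0,1/3)$,
\[
\cut(\mathcal{B})\le\mathbb{E}_r[\cut(\mathcal{C}_r)]\le\sum_{k=1}^n\sum_{e\in E_k}w(e)\cdot 3x_e\le 3\sum_{k=1}^n\frac{F}{k}=3H_nF.\qedhere
\]
\end{proof}

The lemma pays for the `$+$' labels of all layers at once, and the small radius pays for the `$-$' labels.

\begin{theorem}\label{thm:main}
For every $p\in[1,\infty]$, Algorithm~\ref{alg:main} is a deterministic $3H_nL^{1-1/p}$-approximation algorithm for Problem~\ref{prob:main} with running time $O(T+Ln^2+n^3)$. In particular, it achieves the ratio $O(L\log n)$ in $O(T+Ln^3)$ time.
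\end{theorem}

\begin{proof}
If $\mathcal{B}$ does not separate $e$, then both elements of $e$ are within distance $1/3$ of their common pivot. So $x_e\le2/3$, that is, $1\le3(1-x_e)$. Together with Lemma~\ref{lem:key}, this gives
\[
\|\mathbf{Disagree}(\mathcal{B})\|_1\le 3H_nF+3\sum_{\ell\in[L]}\sum_{e\in E}w^-_\ell(e)(1-x_e)\le 3H_n\|\mathbf{cost}(x)\|_1 .
\]
Every $y\in\mathbb{R}^L$ satisfies $\|y\|_p\le\|y\|_1\le L^{1-1/p}\|y\|_p$. Therefore
\[
\|\mathbf{Disagree}(\mathcal{B})\|_p\le 3H_nL^{1-1/p}\,\|\mathbf{cost}(x)\|_p\le 3H_nL^{1-1/p}\,\OPT.
\]

Forming $w$ takes $O(Ln^2)$ time. Each of the $n$ iterations takes $O(n^2)$ time: find a nearest member of $S$ for every element, and give every pair the closer of its two candidates.

For the last line, start with every element as its own pivot. Scan the at most $n^2$ ordered pairs $(i,v)$ with $x_{iv}<1/3$ by increasing distance. Whenever $i$ precedes the current pivot of $v$, move $v$ to $i$ and update the cut in $O(n)$ time. Once all pairs at distance $r$ have been scanned, the current clustering is $\mathcal{C}_r$. Since $\mathcal{C}_r$ changes only at these distances, the scan finds $\mathcal{B}$ in $O(n^3)$ time.
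\end{proof}

The analysis of \citet{Miyauchi+26} also bounds each layer separately, and a rescaling recovers this. Let $F_\ell=\sum_e w^+_\ell(e)x_e$, and run the rounding with $w=\sum_{\ell:F_\ell>0}w^+_\ell/F_\ell$. Then $F\le L$, so by Lemma~\ref{lem:key} the violated `$+$' labels of a layer with $F_\ell>0$ weigh at most $3H_nLF_\ell$. The same holds when $F_\ell=0$, because elements at distance zero always have the same pivot. Hence $\Disagree_\ell(\mathcal{B})\le3H_nL\cdot\cost_\ell(x)$ for every $\ell$.

We close with the integrality gap, which \citet{Miyauchi+26} suggest might be $O(\log n)$. The cycle example that \citet{Charikar+17} use for local objectives shows that the factor $L^{1-1/p}$ is unavoidable for this relaxation. Take $V=[L]$ with $L\ge2$. Set $w^+_\ell(\{\ell,\ell+1\})=1$ for $\ell<L$, set $w^-_L(\{1,L\})=1$, and let all other weights be zero. Every clustering violates one of these labels, so $\OPT\ge1$. The pseudometric $x_{uv}=|u-v|/L$ costs $1/L$ on each layer, so the gap is at least $L^{1-1/p}$.

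\section{CONCLUSIONS}\label{sec:conclusion}

The $O(L\log n)$-approximation for Multilayer Correlation Clustering follows from a pigeonhole choice of the pivot order and an average over one radius. For $L=1$, the same argument gives a deterministic $3H_n$-approximation for \textsc{MinDisagree}. Two questions remain. Can the product $L^{1-1/p}\log n$ be replaced by the sum $L^{1-1/p}+\log n$? Can a stronger relaxation avoid the polynomial dependence on $L$?

\appendix

\section{OMITTED CONTENTS IN SECTION~\ref{sec:intro}}

\subsection{The Guarantee of the Original Algorithm}\label{appdx:original}

We first restate the rounding of \citet{Miyauchi+26}. Fix a constant $c>2$ and an optimal solution $x$ of the relaxation. Put $F_\ell=\sum_ew^+_\ell(e)x_e$ and $\Lambda=\{\ell:F_\ell>0\}$. An iteration picks any element $i$ of the set $U$ of unclustered elements. For $e=\{u,v\}\subseteq U$ with $x_{iu}\le x_{iv}$, define
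\[
g_e(r)=\begin{cases}0&\text{if }r\le x_{iu},\\ r-x_{iu}&\text{if }x_{iu}<r\le x_{iv},\\ x_e&\text{if }x_{iv}<r,\end{cases}
\qquad
\vol_\ell(r)=\frac{F_\ell}{n}+\sum_{e\subseteq U}w^+_\ell(e)g_e(r).
\]
The middle case means that $e$ leaves the ball $\{v\in U:x_{iv}<r\}$. Let $\cut_\ell(r)$ be the $w^+_\ell$-weight of such pairs. The iteration removes the ball as a cluster, for an $r\in(0,1/c]$ minimizing $\max_{\ell\in\Lambda}\cut_\ell(r)/\vol_\ell(r)$. The maximum is read as $0$ if $\Lambda=\emptyset$.

The proof below keeps their volumes and their charging argument, but replaces their integrals by a telescoping product.

\begin{proposition}[\citealp{Miyauchi+26}]
This algorithm has approximation ratio $\max\{2cL\ln(n+1),\,c/(c-2)\}$ and running time $O(T+Ln^3)$.
\end{proposition}

\begin{proof}
Fix an iteration. By the triangle inequality, $g_e$ is nondecreasing with values in $[0,x_e]$. Hence $\vol_\ell$ is nondecreasing with values in $[F_\ell/n,(n+1)F_\ell/n]$. Let $0=r_0<\dots<r_q=1/c$ consist of $1/c$ and the smaller distances from $i$ to elements of $U$. The ball is constant on each $(r_{s-1},r_s]$, so the minimum ratio $\rho$ is attained at some $r_s$ with $s\ge1$.

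We claim that $\rho\le cL\ln(n+1)$, and we may assume $\Lambda\ne\emptyset$. Put $\delta_s=r_s-r_{s-1}$. If $e$ leaves the ball of radius $r_s$, then $g_e(r_s)-g_e(r_{s-1})=\delta_s$. Therefore
\[
\vol_\ell(r_{s-1})\le\vol_\ell(r_s)-\delta_s\,\cut_\ell(r_s)\qquad\text{for all }\ell.
\]
Some $\ell\in\Lambda$ has $\cut_\ell(r_s)\ge\rho\,\vol_\ell(r_s)$. So the product $P=\prod_{\ell\in\Lambda}\vol_\ell$ satisfies
\[
P(r_{s-1})\le(1-\rho\delta_s)P(r_s)\le\exp(-\rho\delta_s)P(r_s).
\]
Multiplying over $s$ gives $\exp(\rho/c)\le P(1/c)/P(0)\le(n+1)^L$, which proves the claim.

There are at most $n$ iterations, and a pair contributes only to the volume of the first removed ball that meets it. So the removed balls have total volume at most $2F_\ell$ on layer $\ell$. By the claim, the violated `$+$' labels of a layer $\ell\in\Lambda$ weigh at most $2cL\ln(n+1)F_\ell$. On the other layers they weigh nothing, since pairs at distance zero are never separated. A pair inside a cluster has $x_e<2/c$, so $1\le\frac{c}{c-2}(1-x_e)$. Thus the disagreement on each layer is at most the stated ratio times $\cost_\ell(x)$. Taking $\ell_p$-norms proves the ratio.

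To evaluate all $r_s$, insert the elements into the ball by increasing distance from $i$. On each layer, maintain the cut, the sum of $w^+_\ell(e)x_{iu}$ over leaving pairs, and the sum of $w^+_\ell(e)x_e$ over inner pairs. These three sums determine the volume. An insertion takes $O(Ln)$ time, so all iterations together take $O(Ln^3)$ time.
\end{proof}

\end{document}
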